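\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W_2}
\newcommand{\Hel}{\mathsf H}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\MI}{MI}

\title{Diffusion Models under Alternative Noise:\\ First-Order Convergence and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion samplers can be run with increments that are cheaper to generate than Gaussian ones. For $T$ Euler--Maruyama steps in dimension $d$, Choi and Fan state an error bound of order $\sqrt{d/T}$ for such samplers. We prove the optimal bound $O(\sqrt d/T)$ for the $2$-Wasserstein error of the output, assuming only Lipschitz regularity of the coefficients. This lowers the number of steps from $O(d/\varepsilon^2)$ to $O(\sqrt d/\varepsilon)$. The noise must match three Gaussian moments, have a finite sixth moment, and satisfy Doeblin's condition. Uniform noise qualifies, and it keeps the rate when quantized to $\frac12\log_2T$ bits. We also show that (i) for Rademacher noise and for skewed noise the worst-case error has exact order $\sqrt{d/T}$, and (ii) the pathwise form of the earlier bound is false.
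\end{abstract}

\section{INTRODUCTION}

A diffusion model generates data by solving a stochastic differential equation (SDE) with a learned drift, starting from a Gaussian vector \cite{ho,song}. Each step of the solver costs one network evaluation and one fresh noise vector. One would therefore like to know how many steps are needed and how simple the noise can be.

For Gaussian noise, much is known about the first question. Under structural assumptions on the data, Arsenyan et al.\ \cite{avd} and St\'ephanovitch \cite{ste} obtain Wasserstein error $\sqrt d/T$ up to logarithms. For the unadjusted Langevin algorithm with step $h$ and a strongly convex potential, Pedrotti and Whalley \cite{pw} show that a Lipschitz gradient is enough for a stationary bias of order $\sqrt d\,h$.

Choi and Fan \cite{cf} address the second question. Their main result (Theorem 3.5) asserts a pathwise $L^2$ error $C\sqrt{d/T}$ for Lipschitz coefficients and noise that matches two Gaussian moments. The pathwise assertion fails for every bounded noise, even with zero drift (Proposition~\ref{prop:path}). We therefore measure the error of the generated sample, in the Wasserstein distance $\W$. For this quantity their assertion would give $C\sqrt{d/T}$, and this is the bound we improve.

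\paragraph{Contributions.}
\begin{itemize}
\item \textbf{First-order noise substitution.} Replacing Gaussian noise by uniform, triangular, arcsine or Laplace noise, among others, changes the output by at most $C\sqrt d/T$ in $\W$. The same bound holds for the distance to the SDE when the coefficients are Lipschitz in time (Theorem~\ref{thm:main}). We need no convexity, gradient structure or second derivatives of the drift, and we lose no logarithm.
\item \textbf{Discrete noise.} About $\sqrt T$ equally spaced values suffice for first order (Corollary~\ref{cor:bits}). Every standardized noise with a fourth moment achieves $\sqrt{d/T}$ (Theorem~\ref{thm:half}).
\item \textbf{Lower bounds.} The two rates, the number $\sqrt T$ of values and the moment exponent six are optimal (Proposition~\ref{prop:lower}).
\end{itemize}

\section{PRELIMINARIES}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable or vector. Also, $A:B=\operatorname{tr}(A^\top B)$ and $(\nabla f)_{ij}=\partial_jf_i$. Distances between random vectors are distances between their laws. The letter $G$ denotes an $\mathcal N(0,I)$ vector independent of everything else, and $P_\Sigma f(x)=\E f(x+\Sigma^{1/2}G)$.

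If $Z$ has a smooth positive density $q$ and $u\in\R^d$, put
\[
\rho_Z=\nabla\log q(Z),\qquad J_u(Z)=\|(\partial_u^2q/q)(Z)\|_2 .
\]
We bound these quantities by duality: for $j=1,2$ and $p\ge1$,
\begin{equation}\label{eq:dual}
\E\,\partial_u^j\phi(Z)=\E[\phi(Z)w]\ \text{ for all }\phi\in C_c^\infty
\quad\Longrightarrow\quad \|(\partial_u^jq/q)(Z)\|_p\le\|w\|_p .
\end{equation}
Indeed, the hypothesis says that $(\partial_u^jq/q)(Z)=(-1)^j\E[w\mid Z]$.

\subsection{A Gr\"onwall Inequality for Marginal Laws}

A weakly continuous curve $(q_t)$ of probability measures \emph{has coefficients} $(v,\Gamma)$ if, in time-integrated form,
\[
\frac d{dt}\int\phi\,dq_t=\int\Big(v_t\cdot\nabla\phi+\tfrac12\Gamma_t\Gamma_t^\top:\nabla^2\phi\Big)dq_t,\qquad\phi\in C_c^\infty(\R^d).
\]
All our measures have finite second moments. When $\Gamma=0$, \cite[Theorem 8.3.1]{ags} gives
\begin{equation}\label{eq:speed}
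\W(q_0,q_s)\le\int_0^s\|v_t\|_{L^2(q_t)}\,dt .
\end{equation}

\begin{lemma}\label{lem:gron}
Let $(q_t)_{0\le t\le t_*}$, $t_*\le2$, have Borel coefficients $(v,\Gamma)$ in $L^2(dq_t\,dt)$. Let $p_t$ be the marginals of $d\bar X_t=\bar b_t(\bar X_t)dt+\bar\sigma_tdW_t$, where each $\bar b_t$ is $k$-Lipschitz and $\bar b_t(0)$, $\bar\sigma_t$ are bounded. Then
\[
\W^2(q_{t_*},p_{t_*})\le C(k)\Big(\W^2(q_0,p_0)+\int_0^{t_*}\!\!\int\big(|v_t-\bar b_t|^2+\|\Gamma_t-\bar\sigma_t\|_F^2\big)dq_t\,dt\Big).
\]
\end{lemma}

\begin{proof}
The superposition principle \cite[Theorem 2.5]{tre} states that if $v$ and $\Gamma\Gamma^\top$ are in $L^1(dq_t\,dt)$, then the associated martingale problem has a solution with marginals $q_t$. Equivalently, $dZ_t=v_t(Z_t)dt+\Gamma_t(Z_t)dW_t$ has a weak solution with these marginals. Solve the equation for $\bar X$ with the same $W$ and with $\bar X_0=Z_0$. By It\^o's formula,
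\[
\frac d{dt}\E|Z_t-\bar X_t|^2\le(2k+1)\E|Z_t-\bar X_t|^2+\int\big(|v_t-\bar b_t|^2+\|\Gamma_t-\bar\sigma_t\|_F^2\big)dq_t .
\]
Apply Gr\"onwall's inequality. Changing the initial law of $\bar X$ to $p_0$ moves its final law by at most $e^{2k}\W(q_0,p_0)$.
\end{proof}

\subsection{Two Smoothing Estimates}

\begin{lemma}\label{lem:comm}
Let $f:\R^d\to\R^d$ be $k$-Lipschitz, with bounded derivatives of all positive orders. Let $Y\in L^2$, $\Sigma\succ0$ and $Z_s=Y+(s\Sigma)^{1/2}G$. Then
\[
\big\|\E[f(Y)\mid Z_1]-P_\Sigma f(Z_1)\big\|_2\le k\|\Sigma\|\int_0^1\|\rho_{Z_s}\|_2\,ds .
\]
\end{lemma}

\begin{proof}
For $F\in C_c^\infty(\R^d;\R^d)$, set $f_s=P_{s\Sigma}f$, $F_s=P_{(1-s)\Sigma}F$ and $a(s)=\E(f_s\cdot F_s)(Z_s)$. Then $a(1)-a(0)=\E[(P_\Sigma f(Z_1)-f(Y))\cdot F(Z_1)]$. With $\mathcal A=\frac12\Sigma:\nabla^2$,
\begin{align*}
a'(s)&=\E\big[\mathcal A(f_s\cdot F_s)+\mathcal Af_s\cdot F_s-f_s\cdot\mathcal AF_s\big](Z_s)\\
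&=\E\operatorname{div}(\Sigma\nabla f_s^\top F_s)(Z_s)=-\E\big[\rho_{Z_s}\cdot(\Sigma\nabla f_s^\top F_s)(Z_s)\big].
\end{align*}
Now $\|\nabla f_s\|\le k$, and $\|F_s(Z_s)\|_2\le\|F(Z_1)\|_2$ by Jensen's inequality. Integrate in $s$ and take the supremum over $F$ with $\|F(Z_1)\|_2\le1$.
\end{proof}

Let $\Hel$ be the Hellinger distance, that is, the $L^2(dx)$ distance between the square roots of two densities. Convolving both densities with the same law does not increase it.

\begin{lemma}\label{lem:hel}
Let $V$ have a smooth positive density $q$, let $u\in\R^d$, and let $\eta$ be a real random variable independent of $V$. Then
\begin{align}
\Hel(V+\eta u,V)&\le\|\eta\|_2\,\|\rho_V\cdot u\|_2,\label{eq:hel1}\\
\Hel(V+\eta u,V)&\le\|\eta\|_4^2\big(J_u(V)+\|\rho_V\cdot u\|_4^2\big)\qquad\text{if }\E\eta=0.\label{eq:hel2}
\end{align}
\end{lemma}

\begin{proof}
Put $f=q^{1/2}$ and $f_1=f(x-\eta u)$. The square root of the density of $V+\eta u$ at $x$ is $\|f_1\|_2$. We have $|\,\|f_1\|_2-f(x)|\le\|f_1-f(x)\|_2$, and the $L^2(dx)$ norm of the right side is at most $\|\eta\|_2\|\partial_uf\|_{L^2(dx)}$. This proves \eqref{eq:hel1}.

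Suppose $\E\eta=0$. By Taylor's formula,
\[
\|\E f_1-f\|_{L^2(dx)}\le\tfrac12\|\eta\|_2^2\|\partial_u^2f\|_{L^2(dx)}\le\|\eta\|_2^2\big(\tfrac14J_u(V)+\tfrac18\|\rho_V\cdot u\|_4^2\big).
\]
Next let $g=q^{1/4}$, $g_1=g(x-\eta u)$ and $g_2=g(x-\eta'u)$, where $\eta'$ is an independent copy of $\eta$. By Cauchy--Schwarz,
\[
\operatorname{Var}f_1=\tfrac12\E[(g_1-g_2)^2(g_1+g_2)^2]\le2\|g_1-g_2\|_4^2\,\|f_1\|_2 .
\]
Hence $0\le\|f_1\|_2-\E f_1\le2\|g_1-g_2\|_4^2$. The $L^2(dx)$ norm of the last expression is at most $2\|\eta-\eta'\|_4^2\|\partial_ug\|_{L^4(dx)}^2\le\frac12\|\eta\|_4^2\|\rho_V\cdot u\|_4^2$. Adding the two estimates proves \eqref{eq:hel2}.
\end{proof}

\subsection{Diffusion Models}

We let time increase during generation and write the sampling SDE as
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t)\,dt+\sigma(t)\,dW_t,\qquad t\in[0,1],\quad X_0\sim\mathcal N(0,I_d).
\end{equation}
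In the variance-preserving (VP) model with schedule $\beta$ and learned score $\hat s$, the coefficients are $\sigma(t)=\sqrt{\beta(1-t)}\,I$ and $b(t,x)=\beta(1-t)(x/2+\hat s(x,1-t))$.

Put $h=1/T$, $b_n=b(nh,\cdot)$ and $\sigma_n=\sigma(nh)$. The sampler of \cite{cf} with noise law $\nu$ is
\begin{equation}\label{eq:scheme}
X^\nu_{n+1}=X^\nu_n+hb_n(X^\nu_n)+\sqrt h\,\sigma_n\xi_n,\qquad X_0^\nu\sim\mathcal N(0,I_d).
\end{equation}
The coordinates $\xi_{n,i}$ are independent copies of a real variable $\xi\sim\nu$, independent of $X_0^\nu$. We write $\gamma=\mathcal N(0,1)$.

\paragraph{Assumption (A).} The coefficients are Borel, and for some $k\ge1$ and all $t,x,y$,
\[
|b(t,x)-b(t,y)|\le k|x-y|,\qquad|b(t,0)|\le k\sqrt d,\qquad\|\sigma(t)\|\le k,\qquad\|\sigma(t)^{-1}\|\le k .
\]
Compared with \cite{cf}, we allow unbounded drifts and bound $\sigma$ only in operator norm. We add invertibility of $\sigma$, which holds for any VP schedule bounded away from zero. Time regularity enters only through
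\[
\omega_h=\sup_{|t-s|\le h}\Big(\sup_x\frac{|b(t,x)-b(s,x)|}{1+|x|/\sqrt d}+\|\sigma(t)-\sigma(s)\|_F\Big).
\]

\paragraph{Assumption (N).} $\E\xi=\E\xi^3=0$, $\E\xi^2=1$ and $\E\xi^6<\infty$. Moreover, $\nu$ dominates a positive multiple of Lebesgue measure on some open interval (Doeblin's condition).

\subsection{Prior Works on Non-Gaussian Increments}

Matching three moments classically gives weak order one for smooth coefficients and smooth test functions \cite{kp}. Bally and Rey \cite{br} pass from such bounds to total variation under Doeblin's condition; see also \cite{rey}. Their results need several derivatives of the coefficients and do not give a sharp dependence on $d$. In $\W$, Cheng et al.\ \cite{cbj} obtain order one half for Langevin-like chains. For sums of independent variables, which corresponds to zero drift, matching more moments gives faster Wasserstein rates \cite{bob,fat}. Xiong and Rao \cite{xr} prove first-order bounds when a small non-Gaussian error is added to a Gaussian increment. Giles et al.\ \cite{ghmr} study strong errors of Euler schemes driven by random bits.

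\textbf{Our Contribution.} To our knowledge, Theorem~\ref{thm:main} is the first $\sqrt d\,h$ bound for \eqref{eq:scheme} with non-Gaussian increments and a general Lipschitz drift. Several ingredients come from earlier work. Comparing marginals through conditional coefficients follows \cite{gyo,ajk}. Integrating by parts in a smooth component of the noise follows \cite{br}, and allowing a small residual in such a formula is in the spirit of \cite{hm}. The zero-bias transform, and its use when $\E\xi^3=0$, are from \cite{gr}. Projection identities for scores are familiar from \cite{jb}. The main new step is Lemma~\ref{lem:second}, which controls two derivatives of the smoothed density of the chain using one derivative of the drift.

\section{Proposed Analysis}

Below, $C$ depends only on $k$ and $\nu$. We make three reductions.

First, by Gr\"onwall's inequality, the solutions of \eqref{eq:sde}, \eqref{eq:scheme} and \eqref{eq:aux} below have second moments at most $Cd$. Thus it suffices to prove our upper bounds for $h\le h_0(k,\nu)$.

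Second, let $\hat X$ solve \eqref{eq:sde} with coefficients $(b_n,\sigma_n)$ on $[nh,(n+1)h)$. Lemma~\ref{lem:gron} gives
\begin{equation}\label{eq:freeze}
\W(X_1,\hat X_1)\le C\omega_h .
\end{equation}

Third, in comparing the schemes with each other and with $\hat X$, we may assume that each $b_n$ has bounded derivatives of all positive orders. Indeed, $P_{\epsilon I}b_n$ has this property, is $k$-Lipschitz, and converges uniformly to $b_n$ as $\epsilon\to0$. No estimate below depends on the higher derivatives.

\subsection{An Auxiliary Chain and Its Score}

Assume (A) and (N). With independent standard Gaussian vectors $Y_0,G_0,G_1,\dots$, independent of the noise, define for $0\le n\le T$ and $\theta\in[0,1]$
\begin{equation}\label{eq:aux}
Y_{n,\theta}=Y_n+\theta hb_n(Y_n),\qquad S_n=Y_{n,1}+hG_n,\qquad Y_{n+1}=S_n+\sqrt h\,\sigma_n\xi_n .
\end{equation}
The extra noise $hG_n$ is used only in the proof.

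By Doeblin's condition, we can realize $\xi_{n,i}=\chi_{n,i}\zeta_{n,i}+(1-\chi_{n,i})\xi'_{n,i}$ with all variables on the right independent. Here $\chi_{n,i}$ is Bernoulli with mean $\delta\in(0,1)$, and $\zeta_{n,i}$ has density $\varphi^4$ for some nonnegative $\varphi\in C_c^\infty(\R)$. The function $\psi=-4\varphi'/\varphi$ satisfies
\[
\E F'(\zeta)=\E[F(\zeta)\psi(\zeta)]\quad(F\in C^1),\qquad\E\psi(\zeta)=0,\qquad\E\psi(\zeta)^4<\infty .
\]
Let $\mathcal F_n$ be generated by $Y_0$ and all noise variables with time index less than $n$.

\begin{lemma}\label{lem:ibp}
There are $\mathcal F_n$-measurable matrices $U_{n,\theta}$ and vectors $M_n$ such that, for all $u\in\R^d$ and $\phi\in C_b^1$,
\begin{equation}\label{eq:ibp}
\E[\nabla\phi(Y_{n,\theta})\cdot(u+U_{n,\theta}u)]=\E[\phi(Y_{n,\theta})\,M_n\cdot u].
\end{equation}
The increments $\Delta_n=M_{n+1}-M_n$ satisfy $\E[\Delta_n\mid\mathcal F_n,G_n]=0$, and
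\[
\|U_{n,\theta}u\|_4\le Ch|u|,\qquad\|\Delta_n\cdot u\|_4\le C\sqrt h\,|u|,\qquad\|M_n\cdot u\|_4\le C|u|.
\]
\end{lemma}

\begin{proof}
Put $D_n=\diag(\chi_{n,i})_i$, $\Psi_n=(\chi_{n,i}\psi(\zeta_{n,i}))_i$ and $Q_n=k^{-2}\sigma_nD_n\sigma_n^\top$. Starting from $U_{0,0}=0$ and $M_0=Y_0$, define
\begin{gather*}
U_{n,\theta}=U_{n,0}+\theta h\nabla b_n(Y_n)(I+U_{n,0}),\\
U_{n+1,0}=(I-Q_n)U_{n,1},\qquad\Delta_n=-k^{-2}h^{-1/2}U_{n,1}^\top\sigma_n\Psi_n .
\end{gather*}
For $(n,\theta)=(0,0)$, \eqref{eq:ibp} is Gaussian integration by parts. The case $(n,0)$, applied to $x\mapsto\phi(x+\theta hb_n(x))$, gives the case $(n,\theta)$. The identity remains true when a vector independent of $\mathcal F_n$ is added to $Y_{n,\theta}$. In particular,
\[
\E[\nabla\phi(Y_{n+1})\cdot(u+U_{n,1}u)]=\E[\phi(Y_{n+1})M_n\cdot u].
\]
For the $\mathcal F_n$-measurable vector $w=k^{-2}\sigma_n^\top U_{n,1}u$, integration by parts in the variables $\zeta_{n,i}$ gives
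\[
\E[\nabla\phi(Y_{n+1})\cdot\sigma_nD_nw]=h^{-1/2}\E[\phi(Y_{n+1})\Psi_n\cdot w].
\]
Subtracting yields the case $(n+1,0)$.

For the bounds, note that $0\preceq Q_n\preceq I$ and $\E Q_n\succeq\delta k^{-4}I$. So for fixed $x$,
\[
\E|(I-Q_n)x|^4\le|x|^2\,\E[x\cdot(I-Q_n)x]\le\lambda^4|x|^4,\qquad\lambda=(1-\delta k^{-4})^{1/4}<1 .
\]
Since $Q_n$ is independent of $\mathcal F_n$,
\[
\|U_{n+1,0}u\|_4\le\lambda\|U_{n,1}u\|_4,\qquad\|U_{n,\theta}u\|_4\le(1+kh)\|U_{n,0}u\|_4+kh|u|.
\]
The first bound follows once $\lambda(1+kh)\le(1+\lambda)/2$. The vector $\Psi_n$ is independent of $(\mathcal F_n,G_n)$ and has i.i.d.\ centered coordinates in $L^4$. Thus $\|\Psi_n\cdot x\|_4\le C|x|$, which gives the claims about $\Delta_n$. Finally, Burkholder's inequality gives $\|M_n\cdot u\|_4^2\le C(|u|^2+\sum_{j<n}\|\Delta_j\cdot u\|_4^2)\le C|u|^2$.
\end{proof}

We record four consequences. Gaussian integration by parts in $G_n$ removes the residual in \eqref{eq:ibp}. With $N_n=M_n-h^{-1}U_{n,1}^\top G_n$, we get
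\begin{equation}\label{eq:exact}
\E\,\partial_u\phi(S_n)=\E[\phi(S_n)N_n\cdot u],\qquad\|N_n\cdot u\|_4\le C|u| .
\end{equation}

Next let $Z=Y_{n,\theta}+\Sigma^{1/2}G$ with $\Sigma\succeq sI$, $s>0$. The same argument gives the weight $M_n\cdot u-G\cdot\Sigma^{-1/2}U_{n,\theta}u$ for $Z$. By \eqref{eq:dual},
\begin{equation}\label{eq:score}
\|\rho_Z\cdot u\|_4\le C(1+h/\sqrt s)|u|,\qquad\|\rho_Z\|_2\le C(1+h/\sqrt s)\sqrt d .
\end{equation}

The heat flow has coefficients $(-\frac12\nabla\log q_t,0)$, so \eqref{eq:speed} and \eqref{eq:score} give $\W(Y_{n,\theta},Y_{n,\theta}+\sqrt sG)\le C\sqrt d\,(s+h\sqrt s)$. Taking $s=h^2$, we obtain
\begin{equation}\label{eq:rec}
\W(X^\nu_{n+1},Y_{n+1})\le\W\big(X_n^\nu+hb_n(X_n^\nu),S_n\big)\le(1+kh)\W(X_n^\nu,Y_n)+C\sqrt d\,h^2 .
\end{equation}
Iterating, and then taking $s=h$, gives
\begin{equation}\label{eq:close}
\W(X_T^\nu,Y_T)+\W(X_T^\nu,Y_T+\sqrt hG)\le C\sqrt d\,h .
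\end{equation}

Finally, suppose that $hI\preceq\Sigma\preceq3k^2hI$, and define $v$ by $v(Z)=\E[b_n(Y_n)\mid Z]-\frac h2\rho_Z$. We have $\|b_n(Y_n)-b_n(Y_{n,\theta})\|_2\le kh\|b_n(Y_n)\|_2\le C\sqrt d\,h$. Lemma~\ref{lem:comm} with $Y=Y_{n,\theta}$, together with \eqref{eq:score}, therefore gives
\begin{equation}\label{eq:drift}
\|v(Z)-P_\Sigma b_n(Z)\|_2\le C\sqrt d\,h+Ch\int_0^1\sqrt d\,\big(1+\sqrt{h/s}\big)ds\le C\sqrt d\,h .
\end{equation}

\subsection{Discretization with Gaussian Noise}

We first treat Gaussian noise. The result is a finite-horizon counterpart of the stationary bound in \cite{pw}.

\begin{theorem}\label{thm:gauss}
Under (A), $\W(X_T^\gamma,X_1)\le C(k)\,(\sqrt d\,h+\omega_h)$.
\end{theorem}

\begin{proof}
Take $\nu=\gamma$ in \eqref{eq:aux}. For $t\in[0,h]$, let $q_{nh+t}$ be the law of
\[
Z=Y_{n,t/h}+\Sigma^{1/2}G,\qquad\Sigma=(h+th)I+t\sigma_n\sigma_n^\top .
\]
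These pieces join into a continuous curve from $\mathcal N(0,(1+h)I)$ to the law of $Y_T+\sqrt hG$. Since $\E\Delta\phi(Z)=-\E[\rho_Z\cdot\nabla\phi(Z)]$, the curve has coefficients $(v,\sigma_n)$, with $v$ as in \eqref{eq:drift}.

The difference $P_\Sigma b_n-b_n$ can have size $\sqrt{dh}$, so we move it into the diffusion coefficient. By the heat equation, it is the row-wise divergence of
\[
A=\frac12\int_0^1(\nabla P_{s\Sigma}b_n)\,\Sigma\,ds,\qquad\|A\|\le Ch .
\]
Writing $q$ for the density of $Z$, we have
\[
\int(P_\Sigma b_n-b_n)\cdot\nabla\phi\;q\,dx=-\int\big(A:\nabla^2\phi+\nabla\phi\cdot A\nabla\log q\big)q\,dx .
\]
Let $B=\sigma_n^{-1}(A+A^\top)\sigma_n^{-\top}$, so that $\|B\|\le Ch\le1$. The same curve then also has coefficients
\[
\tilde v=b_n+(v-P_\Sigma b_n)-A\nabla\log q,\qquad\Gamma=\sigma_n(I-B)^{1/2}.
\]
By \eqref{eq:score} and \eqref{eq:drift}, $\|\tilde v-b_n\|_{L^2(q)}\le C\sqrt d\,h$. Moreover, $\|\Gamma-\sigma_n\|_F\le k\sqrt d\,\|B\|\le C\sqrt d\,h$ and $\W(q_0,\hat X_0)\le\sqrt d\,h$. Lemma~\ref{lem:gron} gives $\W(Y_T+\sqrt hG,\hat X_1)\le C\sqrt d\,h$. Conclude with \eqref{eq:freeze} and \eqref{eq:close}.
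\end{proof}

\subsection{Noise Substitution at First Order}

Put $u_{n,i}=\sigma_ne_i$ and $V_n=S_n+\sqrt hG$. To use \eqref{eq:hel2}, we need second derivatives of the density of $V_n$. We control them on average over time.

\begin{lemma}\label{lem:second}
Under (A) and (N), $\displaystyle h\sum_{n<T}\sum_{i\le d}J_{u_{n,i}}(V_n)^2\le Cd$.
\end{lemma}

\begin{proof}
\emph{Step 1: projections of $M_n$ change slowly.} Let $R_n=\E[M_n\mid S_n]$ and $\tilde R_n=\E[M_{n+1}\mid Y_{n+1}]$. The vector $\xi_n$ is independent of $(M_n,S_n)$, and $G_{n+1}$ is independent of $(M_{n+1},Y_{n+1})$. Hence
\[
\tilde R_n=\E[R_n+\Delta_n\mid Y_{n+1}],\qquad R_{n+1}=\E[\tilde R_n\mid S_{n+1}].
\]
As $\Delta_n$ is orthogonal to $R_n$,
\[
\|R_n+\Delta_n-\tilde R_n\|_2^2=\|R_n\|_2^2+\|\Delta_n\|_2^2-\|\tilde R_n\|_2^2\le\|R_n\|_2^2-\|R_{n+1}\|_2^2+\|\Delta_n\|_2^2 .
\]
Sum over $n$, using $\|R_0\|_2^2\le d$ and $\|\Delta_n\|_2^2\le Chd$. With $\epsilon_{n,i}=\|(R_n-\tilde R_n)\cdot u_{n,i}\|_2$, we obtain
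\begin{equation}\label{eq:diss}
\sum_{n<T}\sum_{i\le d}\epsilon_{n,i}^2\le k^2\sum_{n<T}\|R_n-\tilde R_n\|_2^2\le Cd .
\end{equation}

\emph{Step 2: a differentiable approximation.} Fix $n,i$ and abbreviate
\[
u=u_{n,i},\quad\epsilon=\epsilon_{n,i},\quad\zeta=\zeta_{n,i},\quad r=R_n\cdot u,\quad S'=S_n+\sqrt h\,\zeta u .
\]
On the event $\{\chi_{n,i}=1\}$, which has probability $\delta$, the variable $\tilde R_n$ is a function of $S'$ and $(\xi_{n,j})_{j\ne i}$. This event, the vector $(\xi_{n,j})_{j\ne i}$ and the pair $(S_n,\zeta)$ are mutually independent, and $r$ is a function of $S_n$. Since conditional expectation minimizes the mean square error,
\[
\|r-\E[r\mid S']\|_2\le\delta^{-1/2}\epsilon .
\]
Also $\|\E[r\mid S']\|_4\le\|M_n\cdot u\|_4\le C$. By density, choose $g\in C_c^\infty$ with $\|g(S')-\E[r\mid S']\|_4\le\sqrt h$, and put $\bar g(x)=\E g(x+\sqrt h\,\zeta u)$. Since $\E\psi(\zeta)=0$,
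\[
\bar g(S_n)-r=\E[g(S')-r\mid S_n],\qquad\sqrt h\,\partial_u\bar g(S_n)=\E[(g(S')-r)\psi(\zeta)\mid S_n].
\]
The conditional Jensen and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:gbar}
\|\bar g(S_n)\|_4\le C,\qquad\|r-\bar g(S_n)\|_2+\sqrt h\,\|\partial_u\bar g(S_n)\|_2\le C(\epsilon+\sqrt h).
\end{equation}

\emph{Step 3: two integrations by parts.} Let $\phi\in C_c^\infty$ and $w=U_{n,1}u$. Apply \eqref{eq:ibp} to $\partial_u\phi$, with the independent vector $hG_n+\sqrt hG$ added, and condition $M_n$ on $(S_n,G)$. This gives
\[
\E\,\partial_u^2\phi(V_n)=\E[\partial_u\phi(V_n)\bar g(S_n)]+\E[\partial_u\phi(V_n)(r-\bar g(S_n))]-\E[w\cdot\nabla\partial_u\phi(V_n)].
\]
For the first term, apply \eqref{eq:exact} to $\bar g\,P_{hI}\phi$. For the other two, integrate by parts in $G$. We find $\E\,\partial_u^2\phi(V_n)=\E[\phi(V_n)\Lambda]$, where
\[
\Lambda=\bar g(S_n)\,N_n\cdot u-\partial_u\bar g(S_n)+\frac{(G\cdot u)(r-\bar g(S_n))}{\sqrt h}-\frac{(G\cdot u)(G\cdot w)-u\cdot w}{h}.
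\]
The last term has $L^2$ norm at most $\sqrt2\,|u|\,\|w\|_2/h\le C$. By \eqref{eq:dual}, \eqref{eq:exact} and \eqref{eq:gbar}, we get $J_u(V_n)\le\|\Lambda\|_2\le C(1+\epsilon/\sqrt h)$. Square, sum, and use \eqref{eq:diss}.
\end{proof}

If $\E\xi=0$ and $\E\xi^2=1$, there is a \emph{zero-bias} variable $\xi^*$ with $\E[\xi F(\xi)]=\E F'(\xi^*)$ for all $C^1$ functions $F$ for which the expectations exist \cite{gr}. In particular,
\begin{equation}\label{eq:zb}
\E\xi^*=\tfrac12\E\xi^3,\qquad\E(\xi^*)^2=\tfrac13\E\xi^4,\qquad\E(\xi^*)^4=\tfrac15\E\xi^6 .
\end{equation}
We take $\xi$ and $\xi^*$ independent of everything else. The next lemma represents a non-Gaussian step as a diffusion.

\begin{lemma}\label{lem:noise}
Let $\E\xi=0$ and $\E\xi^2=1$. Let $V$ have a smooth positive density and be independent of $\xi_n$. The laws $q_t$ of $V+\sqrt t\,\sigma_n\xi_n$ have coefficients $(0,\Gamma)$, where
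\[
\int\|\Gamma_t-\sigma_n\|_F^2\,dq_t\le k^2\sum_{i\le d}\Big(\Hel(V+\sqrt t\,\xi u_{n,i},V)+\Hel(V+\sqrt t\,\xi^*u_{n,i},V)\Big)^2 .
\]
\end{lemma}

\begin{proof}
Identify $q_t$ with its density, and let $q_t^{(i)}$ be the density obtained on replacing $\xi_{n,i}$ by $\xi^*$. For $t>0$,
\[
\frac d{dt}\int\phi\,q_t\,dx=\frac1{2\sqrt t}\sum_i\E\big[\xi_{n,i}\,\partial_{u_{n,i}}\phi(V+\sqrt t\,\sigma_n\xi_n)\big]=\frac12\sum_i\int\partial_{u_{n,i}}^2\phi\;q_t^{(i)}dx .
\]
Thus we may take $\Gamma_t=\sigma_n\diag\big((q_t^{(i)}/q_t)^{1/2}\big)_i$, and then
\[
\int\|\Gamma_t-\sigma_n\|_F^2\,dq_t=\sum_i|u_{n,i}|^2\,\Hel(q_t^{(i)},q_t)^2 .
\]
In the $i$th term, remove the common independent summand $\sqrt t\sum_{j\ne i}\xi_{n,j}u_{n,j}$, which cannot decrease $\Hel$. Then use the triangle inequality.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume (A) and (N). There is $C=C(k,\nu)$ such that, for all $d,T\ge1$,
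\[
\W(X_T^\nu,X_T^\gamma)\le C\sqrt d\,h,\qquad\W(X_T^\nu,X_1)\le C\big(\sqrt d\,h+\omega_h\big).
\]
\end{theorem}

\begin{proof}
Join the law of $Y_n+\sqrt hG$ to that of $Y_{n+1}+\sqrt hG$ in two phases, each parametrized by $t\in[0,h]$:
\[
\text{drift phase: }\ Y_{n,t/h}+\sqrt{h+th}\,G,\qquad\text{noise phase: }\ V_n+\sqrt t\,\sigma_n\xi_n .
\]
Concatenation gives a continuous curve on $[0,2]$. We compare it with a reference process started from $\mathcal N(0,(1+h)I)$. The reference has coefficients $(P_{(h+th)I}b_n,0)$ in the $n$th drift phase and $(0,\sigma_n)$ in the $n$th noise phase. Its drift is $k$-Lipschitz, and its final law $\pi$ does not depend on $\nu$.

In a drift phase, our curve has coefficients $(v,0)$, with $v$ as in \eqref{eq:drift}. So these phases contribute at most $Cdh^2$ in total to the integral in Lemma~\ref{lem:gron}.

For the noise phases, (N) and \eqref{eq:zb} show that both $\xi$ and $\xi^*$ are centered and in $L^4$. Also $\|\rho_{V_n}\cdot u_{n,i}\|_4\le C$ by \eqref{eq:score}. By Lemma~\ref{lem:noise}, \eqref{eq:hel2} and Lemma~\ref{lem:second}, these phases contribute at most
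\[
C\sum_{n<T}\int_0^ht^2\,dt\sum_{i\le d}\big(1+J_{u_{n,i}}(V_n)^2\big)\le Cdh^2 .
\]
Lemma~\ref{lem:gron} and \eqref{eq:close} now give $\W(X_T^\nu,\pi)\le C\sqrt d\,h$. This applies to $\gamma$ as well, which proves the first claim. The second follows from Theorem~\ref{thm:gauss}.
\end{proof}

\begin{remark}
The first bound requires no time regularity. For the second, suppose that
\[
|b(t,x)-b(s,x)|\le k(\sqrt d+|x|)|t-s|,\qquad\|\sigma(t)-\sigma(s)\|\le k|t-s| .
\]
Then $\omega_h\le2k\sqrt d\,h$, and error $\varepsilon\le1$ is reached with
\[
T=O\big(\sqrt d/\varepsilon\big).
\]
Under the H\"older condition in time used in \cite{cf}, we have $\omega_h\le k\sqrt h$ and get $T=O(\sqrt d/\varepsilon+1/\varepsilon^2)$, in place of $O(d/\varepsilon^2)$. The term $\omega_h$ cannot be dropped. The drift $b(t,x)=a\sin^2(\pi t/h)e_1$ has $\omega_h=a$ and vanishes on the grid, yet it shifts $X_1$ by $ae_1/2$.
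\end{remark}

\subsection{Extension to Discrete Noise}

Let $\nu_m$ be the uniform law on the $m$ points $\sqrt3\,(2j-1-m)/m$, $1\le j\le m$.

\begin{corollary}\label{cor:bits}
Under (A), $\W(X_T^{\nu_m},X_1)\le C(k)\big(\sqrt d\,(h+m^{-2})+\omega_h\big)$. In particular, $\lceil\frac12\log_2T\rceil$ random bits per coordinate and step preserve the rate of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Let $\nu$ be uniform on $[-\sqrt3,\sqrt3]$. It satisfies (N); let $Y$ be its auxiliary chain. Let $\eta\sim\nu^{\otimes d}$ be independent of everything else. With $\tau(x)=(3-x^2)/2$, we have $\E[\eta_iF(\eta_i)]=\E[\tau(\eta_i)F'(\eta_i)]$ and $0\le\tau(\eta_i)\le3/2$. For $Z_t=S_n+\sqrt t\,\sigma_n\eta$, this identity and \eqref{eq:exact} give
\[
\frac d{dt}\E\phi(Z_t)=\frac12\sum_i\E[\tau(\eta_i)\partial^2_{u_{n,i}}\phi(Z_t)]=\frac12\E\big[\nabla\phi(Z_t)\cdot\sigma_n\diag(\tau(\eta_i))_i\,\sigma_n^\top N_n\big].
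\]
By \eqref{eq:speed}, $\W(S_n,S_n+\sqrt h\,\sigma_n\eta/m)\le C\sqrt d\,h/m^2$. The sum of $\eta/m$ and an independent $\nu_m^{\otimes d}$ vector has law $\nu^{\otimes d}$. Hence, as in \eqref{eq:rec},
\begin{align*}
\W(X_{n+1}^{\nu_m},Y_{n+1})&\le\W\big(X_n^{\nu_m}+hb_n(X_n^{\nu_m}),\,S_n+\sqrt h\,\sigma_n\eta/m\big)\\
&\le(1+kh)\W(X_n^{\nu_m},Y_n)+C\sqrt d\,h\,(h+m^{-2}).
\end{align*}
Iterate, then apply \eqref{eq:close} and Theorem~\ref{thm:main}.
\end{proof}

For Rademacher noise, and more generally without (N), we recover the rate stated in \cite{cf} for the law of the output.

\begin{theorem}\label{thm:half}
Assume (A), with each $\sigma(t)$ a positive multiple of $I$, as in the VP model. If $\E\xi=0$, $\E\xi^2=1$ and $\E\xi^4<\infty$, then $\W(X_T^\nu,X_1)\le C(\sqrt{dh}+\omega_h)$.
\end{theorem}

\begin{proof}
Write $\sigma_n=s_nI$, and let $\Ent$ and $\MI$ denote differential entropy and mutual information.

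\emph{Step 1: an entropy bound.} For $kh\le1/2$, the map $x\mapsto x+hb_n(x)$ is a diffeomorphism with Jacobian determinant at least $(1-kh)^d\ge e^{-2khd}$. Since the $\xi_{n,i}$ are independent,
\begin{align*}
\sum_i\MI(\xi_{n,i};X^\nu_{n+1})\le\MI(\xi_n;X^\nu_{n+1})&=\Ent(X^\nu_{n+1})-\Ent(X^\nu_n+hb_n(X^\nu_n))\\
&\le\Ent(X^\nu_{n+1})-\Ent(X^\nu_n)+2khd .
\end{align*}
Gaussian laws maximize entropy at a given second moment, so $\Ent(X^\nu_T)\le Cd$. Therefore $\sum_{n,i}\MI(\xi_{n,i};X^\nu_{n+1})\le Cd$.

\emph{Step 2: a score bound.} Choose a compactly supported Borel function $\vartheta$ with $|\vartheta|\le1$, $\E\vartheta(\xi)=0$ and $\E[\xi\vartheta(\xi)]\ne0$. Put $\alpha_0(z)=\E e^{\mathrm iz\xi}$ and $\alpha_1(z)=\E[\vartheta(\xi)e^{\mathrm iz\xi}]$. The function $-\mathrm iz\alpha_0(z)/\alpha_1(z)$ extends to a $C^4$ function near $0$. Multiply it by a smooth cutoff, invert the Fourier transform $\hat f(z)=\int e^{\mathrm izx}f(x)dx$, and rescale by $s_n\in[1/k,k]$. This gives $z_0=z_0(k,\nu)>0$ and functions $\Theta_n$ with
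\[
|\Theta_n(x)|\le C(1+|x|)^{-4},\qquad\hat\Theta_n(z)\,\alpha_1(s_nz)=-\mathrm iz\,\alpha_0(s_nz)\quad\text{for }|z|\le z_0 .
\]
Let $\kappa$ be the self-convolution of the probability density proportional to $(\sin(z_0x/4)/x)^4$. Then $\hat\kappa$ is supported in $[-z_0,z_0]$, and $\kappa(x)$ lies between two positive multiples of $(1+|x|)^{-4}$. In particular, $|\kappa*\Theta_n|\le C\kappa$.

Let $p$ be the density of $X^\nu_{n+1}/\sqrt h$, let $q=p*\kappa^{\otimes d}$, and let $f_i(x)=\E[\vartheta(\xi_{n,i})\mid X^\nu_{n+1}=\sqrt h\,x]$. The Fourier transforms of $p$ and $f_ip$ equal $\alpha_0(s_nz_i)$ and $\alpha_1(s_nz_i)$, respectively, times a common factor. Hence $\partial_iq=(f_ip)*\kappa_i$, where $\kappa_i$ is $\kappa^{\otimes d}$ with its $i$th factor replaced by $\kappa*\Theta_n$. By Cauchy--Schwarz, $(\partial_iq)^2\le C\big((f_i^2p)*\kappa^{\otimes d}\big)q$. Integrating and using Pinsker's inequality,
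\[
\int\frac{(\partial_iq)^2}q\,dx\le C\int f_i^2p\,dx\le C\MI(\xi_{n,i};X^\nu_{n+1}).
\]
Set $V'_n=X^\nu_n+\sqrt hK$, with $K\sim\kappa^{\otimes d}$ independent. Step 1 and the bound $\|\rho_{V_0'}\|_2^2\le d$ give $h\sum_{n<T}\|\rho_{V_n'}\|_2^2\le Cd$.

\emph{Step 3: comparison.} Join $V'_n$ to $V'_{n+1}$ by a noise phase $V_n'+\sqrt t\,\sigma_n\xi_n$, followed by a drift phase $Z=V_n'+\sqrt h\,\sigma_n\xi_n+tb_n(X^\nu_n)$, with $t\in[0,h]$ in each. The reference process starts from $\mathcal N(0,I)$ and has coefficients $(0,\sigma_n)$ and $(b_n,0)$ in these phases. Its final law $\pi'$ does not depend on $\nu$.

By Lemma~\ref{lem:noise}, \eqref{eq:hel1} and \eqref{eq:zb}, the noise phases contribute at most $Ch^2\sum_n\|\rho_{V_n'}\|_2^2\le Cdh$ in Lemma~\ref{lem:gron}. In a drift phase, the velocity $\E[b_n(X_n^\nu)\mid Z]$ differs from $b_n(Z)$ in $L^2$ by at most $k\|Z-X_n^\nu\|_2\le C\sqrt{dh}$. Removing $\sqrt hK$ at either endpoint also costs at most $C\sqrt{dh}$. Thus $\W(X_T^\nu,\pi')\le C\sqrt{dh}$. Apply this to $\gamma$ as well and use Theorem~\ref{thm:gauss}.
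\end{proof}

\section{LOWER BOUNDS}

Throughout this section $\sigma=I$ and the drift does not depend on time, so $\omega_h=0$. All examples satisfy (A) with $k=1$.

\subsection{Pathwise Error}

The following elementary observation contradicts the pathwise bound $C\sqrt h$ of \cite{cf}. The proof given there omits the logarithm in the Koml\'os--Major--Tusn\'ady approximation \cite{kmt}.

\begin{proposition}\label{prop:path}
Let $d=1$, $b=0$ and $|\xi|\le a$. There is an absolute $c>0$ such that, for large $T$, every coupling satisfies $\E\max_{n\le T}|X_n^\nu-X_{nh}|\ge c\sqrt{h\log T}$.
\end{proposition}

\begin{proof}
Comparing increments gives $2\max_n|X_n^\nu-X_{nh}|\ge\max_{n<T}|W_{(n+1)h}-W_{nh}|-a\sqrt h$. The expectation of the maximum on the right is asymptotic to $\sqrt{2h\log T}$.
\end{proof}

\subsection{Output Error of Various Noises}

\begin{proposition}\label{prop:lower}
Let $\E\xi=0$ and $\E\xi^2<\infty$, and put $\mathcal E_T=\W(X_T^\nu,X_1)$. In (a)--(c), assume also that $\E\xi^2=1$.
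\begin{enumerate}
\item[(a)] For $b(x)=x$, we have $\mathcal E_T\ge c\sqrt d\,h$ with an absolute $c>0$.
\item[(b)] For $b=0$, if $\E|\xi|^3<\infty$ and $\E\xi^3\ne0$, then $\mathcal E_T\ge c(\nu)\sqrt{dh}$ for large $T$, with $c(\nu)>0$.
\item[(c)] For $b=0$, if $\mathcal E_T=O(\sqrt d\,h)$, then $\E|\xi|^p<\infty$ for every $0<p<6$.
\item[(d)] There are absolute $c,T_0>0$ with the following property. If $\nu$ is supported in $a\mathbb Z$, $0<a\le2$, and $T\ge T_0$, then some $1$-Lipschitz drift, depending on $a$ and $T$, has $\mathcal E_T\ge ca\sqrt{dh}$.
\end{enumerate}
\end{proposition}

\begin{proof}
All our drifts act coordinatewise, and $\W^2$ is additive over products. So we may take $d=1$.

(a) We have $\E X_1^2=e^2+(e^2-1)/2$, whereas
\[
\E(X_T^\nu)^2=(1+h)^{2T}+\frac{(1+h)^{2T}-1}{2+h}\le e^2+\frac{e^2-1}{2+h}\le\E X_1^2-h .
\]
Now use $\mathcal E_T\ge\|X_1\|_2-\|X_T^\nu\|_2$.

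(b) Expanding the characteristic function gives $\E\sin X_T^\nu=-(6e)^{-1}\E\xi^3\sqrt h+o(\sqrt h)$. Since $\E\sin X_1=0$ and the sine is $1$-Lipschitz, the claim follows.

(c) Fix $\epsilon>0$, and put $L=T^\epsilon$ and $p_T=\mathbb P(|\xi|>3L\sqrt T)$. By Chebyshev's inequality, $Tp_T\to0$. Consider the event that $\xi_n$ is the only noise variable exceeding $3L\sqrt T$ in absolute value and that $|X_T^\nu-\sqrt h\,\xi_n|\le L$. These $T$ events are disjoint, each has probability at least $p_T(1-Tp_T-2L^{-2})$, and each implies $|X_T^\nu|>2L$. So for large $T$,
\[
\mathcal E_T\ge\|(|X_T^\nu|-L)_+\|_2-\|(|X_1|-L)_+\|_2\ge L\sqrt{Tp_T/2}-o(h).
\]
Hence $p_T=O(T^{-3})$, which gives $\mathbb P(|\xi|>x)=O(x^{-6/(1+2\epsilon)})$. Since $\epsilon$ is arbitrary, the claim follows.

(d) Let $f(y)=1+\sin2\pi y$, let $\Phi_s$ be the flow of $\dot y=f(y)$, and put $\mu(s)=\int_0^1(\Phi_s(y)-y)dy$. The first three derivatives of $\mu$ at $0$ are $\int_0^1f=1$, $\int_0^1ff'=0$ and $-\int_0^1f(f')^2=-2\pi^2$. So we can fix $s\in(0,1/(2\pi)]$ with $\mu(s)<s$. Put $\ell=a\sqrt h$ and $b(x)=s\ell f(x/\ell)$.

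Each noise increment is a multiple of $\ell$, the period of $b$. Therefore $y_n=(X_n^\nu-\sqrt h\sum_{j<n}\xi_j)/\ell$ satisfies $y_{n+1}=y_n+hsf(y_n)$, and $y_T=\Phi_s(y_0)+O(h)$ uniformly in $y_0$. If $F$ is bounded and $1$-periodic and $Z$ is Gaussian with variance at least one, then $\E F(Z/\ell)=\int_0^1F+O(\ell\sup|F|)$. Taking $F(y)=\Phi_s(y)-y$ gives
\[
\E X_T^\nu=\ell\,\E(y_T-y_0)=\ell\big(\mu(s)+O(h+\ell)\big).
\]
On the other hand, $|b|\le\ell$. By Girsanov's theorem and Pinsker's inequality, the law of $X_t$ is within $O(\ell)$ of $\mathcal N(0,1+t)$ in total variation. Thus
\[
\E X_1=\int_0^1\E b(X_t)\,dt=\ell\big(s+O(\ell)\big).
\]
The two means differ by at least $c\ell$ for $T\ge T_0$.
\end{proof}

Part (d) with $a=\sqrt3/m$ shows that $\nu_m$ attains first order only if $m$ is at least a constant multiple of $\sqrt T$. Together with Section 3, the proposition determines the worst-case order for every noise law implemented in \cite{cf}; see Table~\ref{tab}.

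\begin{table}[h]
\centering
\caption{Exact order of the worst-case output error over time-independent drifts satisfying (A), with $\sigma=I$ and $k$ fixed.}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{NOISE}&\textbf{ERROR}&\textbf{STEPS}\\
\midrule
Gaussian, uniform, triangular, arcsine, Laplace&$\sqrt d/T$&$\sqrt d/\varepsilon$\\
Uniform on $\lceil\sqrt T\rceil$ points&$\sqrt d/T$&$\sqrt d/\varepsilon$\\
Rademacher; three-point law on $\{0,\pm\sqrt3\}$&$\sqrt{d/T}$&$d/\varepsilon^2$\\
Standardized, with $\E\xi^3\ne0$ and $\E\xi^4<\infty$&$\sqrt{d/T}$&$d/\varepsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{DISCUSSION}

Under Lipschitz assumptions, uniform noise is as accurate as Gaussian noise up to a constant independent of the dimension, and a few bits per coordinate retain this accuracy. Matching only the mean and variance can square the number of steps. The moment condition that matters is a vanishing third moment; full symmetry is not needed. The Laplace law, described as asymmetric in \cite{cf}, is symmetric and satisfies (N), so asymmetry cannot explain the poor Laplace samples reported there. Our lower bound for Rademacher noise uses a drift that oscillates at scale $\sqrt h$, and it does not conflict with the good Rademacher samples obtained with trained networks.

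As in \cite{cf}, the error is measured against the learned SDE, and the constants grow at least exponentially with $k$. We have not determined whether Doeblin's condition can be relaxed to Cram\'er's condition, or whether the sixth moment itself must be finite. Noise with dependent coordinates, and scores whose Lipschitz constant blows up at the final time, also remain to be treated.

\begin{thebibliography}{99}\small
\bibitem{ajk} A. Alfonsi, B. Jourdain, A. Kohatsu-Higa. Optimal transport bounds between the time-marginals of a multidimensional diffusion and its Euler scheme. \emph{Electron. J. Probab.} 20, 2015.
\bibitem{ags} L. Ambrosio, N. Gigli, G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.
\bibitem{avd} V. Arsenyan, E. Vardanyan, A. Dalalyan. Assessing the quality of denoising diffusion models in Wasserstein distance: noisy score and optimal bounds. arXiv:2506.09681, 2025.
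\bibitem{br} V. Bally, C. Rey. Approximation of Markov semigroups in total variation distance. \emph{Electron. J. Probab.} 21, 2016.
\bibitem{bob} S. Bobkov. Berry--Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. \emph{Probab. Theory Related Fields} 170, 2018.
\bibitem{cbj} X. Cheng, P. Bartlett, M. Jordan. Quantitative weak convergence for discrete stochastic processes. arXiv:1902.00832, 2019.
\bibitem{cf} J. Choi, C. Fan. Diffusion models under alternative noise: simplified analysis and sensitivity. arXiv:2506.08337, 2025.
\bibitem{fat} M. Fathi. Higher-order Stein kernels for Gaussian approximation. arXiv:1812.02703, 2018.
\bibitem{ghmr} M. Giles, M. Hefter, L. Mayer, K. Ritter. Random bit multilevel algorithms for stochastic differential equations. arXiv:1808.10623, 2018.
\bibitem{gr} L. Goldstein, G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. \emph{Ann. Appl. Probab.} 7, 1997.
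\bibitem{gyo} I. Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields} 71, 1986.
\bibitem{hm} M. Hairer, J. Mattingly. Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing. \emph{Ann. of Math.} 164, 2006.
\bibitem{ho} J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem{jb} O. Johnson, A. Barron. Fisher information inequalities and the central limit theorem. \emph{Probab. Theory Related Fields} 129, 2004.
\bibitem{kp} P. Kloeden, E. Platen. \emph{Numerical Solution of Stochastic Differential Equations}. Springer, 1992.
\bibitem{kmt} J. Koml\'os, P. Major, G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 1975.
\bibitem{pw} F. Pedrotti, P. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.
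\bibitem{rey} C. Rey. H\"ormander properties of discrete-time Markov processes. arXiv:2401.01167, 2024.
\bibitem{song} Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{ste} A. St\'ephanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.
\bibitem{tre} D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \emph{Electron. J. Probab.} 21, 2016.
\bibitem{xr} Y. Xiong, V. Rao. Wasserstein bounds for Euler and randomized midpoint Langevin sampling with noisy gradients. arXiv:2610.37858, 2026.
\end{thebibliography}

\end{document}
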